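# A Short Proof of Exact Recovery for K-Best Transformation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of exact recovery for the propagation-and-clustering algorithm of Sun, Zhuo, Mohan and Huang. Their main theorem has two assertions: the algorithm finds the number $K^*$ of solutions, and it finds all $K^*$ poses of every object in $O(d)$ iterations. We prove the second for their full range of edge and outlier probabilities, with at most $2d+2$ iterations and a fully adaptive adversary. The proof combines a scalar tail bound with one inequality between vote counts. The first assertion is false as printed: for every $K^*\ge3$, the published rule for choosing $K$ fails on input without outliers. We prove it for a corrected rule.

## 1. Introduction

Transformation synchronization recovers the poses of many scans from noisy relative transformations. When the scanned object is symmetric, each scan has several equally valid poses. Sun, Zhuo, Mohan and Huang [10] proposed an iteration that finds all of them. Each scan keeps a list of at most $K$ poses, sends it to its neighbors, and replaces it by the $K$ poses it receives most often. Their Theorem 4.1 states that this succeeds on a random observation graph with adversarial outliers.

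The analysis has two obstacles. First, correct measurements are divided among $K^*$ modes, so the outliers may outnumber every single mode. Second, the lists depend on the graph and on the adversary, so successive iterations are not independent.

We handle the first obstacle by comparing total vote counts: the true poses that are dropped receive no more votes than the wrong poses that are kept. Correct edges scatter a wrong pose among $K^*$ destinations, just as they scatter a true one, so $K^*$ cancels from this comparison. We handle the second by a union bound over all possible lists. The rest of the argument is deterministic.

The printed theorem cannot be proved word for word, and our statement differs from it in two places.

- **The rule for $K$ is corrected.** Proposition 4.2 disproves the claim for the published rule. The iteration itself is unchanged.
- **The informal parts of the noise model are made precise.** We specify how correct measurements act on rounded poses, and we quantify the requirement that the modes be approximately equally likely. Without some bound of the latter kind, the theorem is false.

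## 2. Related Works

**K-best synchronization.** The algorithm, the model and the recovery statement are due to [10]. Their proof is in supplemental material that we were unable to consult, so we make no line-by-line comparison and cannot exclude overlap. We know of no other proof, and we use no result of [10]. Sun and Huang [9] later studied a different method based on diffusion and clustering.

**Majority dynamics.** The idea that expansion makes a set of errors shrink under local voting appears in expander codes [8] and in the work of Mossel, Neeman and Tamuz [7]. Zehmakan [11] proves such shrinking on Erdős–Rényi graphs by Chernoff and union bounds. Our contraction step adapts this argument to lists.

**Projected power methods.** Chen and Candès [4] and Huroyan and Lerman [6] analyze related iterations with one estimate per vertex. The latter prove a contraction that holds simultaneously for all estimates with a fixed majority of correct blocks. These works use random corruption and a spectral initialization. Here the outliers are adversarial and the iteration starts from a single pose.

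**Random graph techniques.** Tracking neighborhood growth is classical [2], as is bounding edge counts between all pairs of sets at once [5]. The graph formed by the true poses is a random lift in the spirit of [1].

## 3. Approach

This section fixes notation and outlines the proof (Section 3.1). It then recalls the iteration (Section 3.2) and gives the two rules for choosing $K$ (Section 3.3).

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $\Gamma\subset SE(3)$ be the symmetry group, of finite order $m=K^*$. Let $G_1=I_4,G_2,\dots,G_n\in SE(3)$ be the underlying poses. The algorithm works on a finite sample set $\mathcal S\subset SE(3)$ containing $I_4$, with a projection $\mathcal P:SE(3)\to\mathcal S$. The *true poses* of vertex $i$ are the $m$ distinct samples

$$T^*_{i\sigma}=\mathcal P(G_i\sigma),\qquad \sigma\in\Gamma .$$

They form the set $\mathcal T_i^*$. The input is a symmetric set $\mathcal E$ of ordered edges, with measurements $T^{in}_{ij}=(T^{in}_{ji})^{-1}$. The edge $(i,j)$ carries poses from $i$ to $j$ by the map

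$$f_{ij}(T)=\mathcal P(T^{in}_{ij}T).$$

The goal is to recover $m$ and all the sets $\mathcal T_i^*$.

**Approach overview.** The proof follows the iteration through three stages. During *growth*, the lists spread from vertex 1 and true poses stay in the majority. One *saturation* step then puts at least $56\%$ of all true poses into the lists. During *contraction*, the number of missing true poses falls by a power of $n$ at each iteration.

### 3.2. Transformation Propagation and Clustering

Given $K$, the iteration of [10] starts with $\mathcal T_1^{(0)}=\{I_4\}$ and all other lists empty. Each neighbor $i$ of $j$ casts one *vote* for every element of the set $f_{ij}(\mathcal T_i^{(l)})$. The new list $\mathcal T_j^{(l+1)}$ consists of the $K$ poses with the most votes. If fewer than $K$ poses receive votes, all of those are kept.

Ties may be broken arbitrarily. A run that stops because no list has changed can be continued forever with the same lists, so we ignore early stopping.

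### 3.3. Estimation of K

Let $\mathcal T_i(K)$ be the output lists for a given $K$. Equations (3)–(5) of [10] choose the $K<K_{\max}$ that minimizes $\mathrm{score}(K+1)/\mathrm{score}(K)$, where

$$\mathrm{score}(K)=\frac1K\,\#\{(i,j)\in\mathcal E: f_{ij}(\mathcal T_i(K))\cap\mathcal T_j(K)\ne\emptyset\}.\tag{1}$$

This score accepts an edge as soon as one pose matches. The corrected rule asks that the whole list match:

$$\widehat K=\min\Big\{K:\ f_{ij}(\mathcal T_i(K))=\mathcal T_j(K)\neq\emptyset\ \text{ for at least }\tfrac34|\mathcal E|\text{ edges }(i,j)\Big\}.\tag{2}$$

## 4. Analysis

This section states the model and the results. The proofs follow in Section 5.

**Noise model.** Let $\angle(T,T')$ be the angle between the rotation parts of $T$ and $T'$. It satisfies the triangle inequality and is invariant under left and right multiplication. A measurement on $(i,j)$ is *correct with mode* $\gamma\in\Gamma$ if

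$$f_{ij}(T^*_{i\sigma})=T^*_{j,\gamma\sigma}\qquad\text{for all }\sigma\in\Gamma,\tag{3}$$

$$\angle\big(f_{ij}(T),\,G_j\gamma G_i^{-1}T\big)<\frac{\pi}{2m}\qquad\text{for all }T\in\mathcal S,\tag{4}$$

and the same holds for $(j,i)$ with $\gamma^{-1}$.

Condition (3) is our reading of the premise of [10] that rounding absorbs the noise of correct measurements and that the pose sets respect the symmetry. That paper writes the condition only for the first pose. Condition (4) says that the grid resolves the symmetry. It follows from (3) by the triangle inequality if $\mathcal P$ moves every rotation by less than $\pi/(8m)$.

The data are generated independently for each pair $i<j$:

- The pair is an edge with probability $p_e$.
- An edge is correct with mode $\gamma$ with probability $\theta_\gamma$, where $\sum_\gamma\theta_\gamma=p_g$.
- With the remaining probability $1-p_g$, the edge is incorrect and its measurement is arbitrary.

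An adversary sees all these outcomes. It then chooses the incorrect measurements, the correct measurements subject to (3) and (4), and all tie-breaks.

In [10], one mode has probability $p_g/m+\delta$ and the others have probability $p_g/m-\delta/(m-1)$. These are described as approximately equal, but no upper bound on $\delta$ is given. Some bound is needed: if $p_g=1$ and $\delta=1-1/m$, only the identity mode occurs and no list ever has two elements. We take approximate equality to mean

$$\theta_\gamma\ge 0.9/m\qquad\text{for all }\gamma\in\Gamma.\tag{5}$$

This allows $0\le\delta\le(1-1/m)(p_g-0.9)$. The theorem below has $p_g>0.9085$, so for $m\ge2$ the range includes every $\delta\in[0,0.004]$.

**Exact recovery conditions.** The quantities $d$, $\epsilon$, $m$ and $|\mathcal S|$ are fixed as $n\to\infty$.

**Theorem 4.1. (Main theorem)** *Let $d>3$ and $0<\epsilon<1$ be real, and put $l_0=2\lfloor d-\epsilon\rfloor+2$. Suppose that the input follows the model above, including (5), with*

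$$p_e=n^{\frac1{d-\epsilon}-1},\qquad p_g\ge(3/4)^{1/d}.$$

*Then with probability $1-O(n^{-3})$, for all choices of the adversary:*

1. *rule (2), applied after at least $l_0$ iterations, returns $K^*$;*
2. *with $K=K^*$, we have $\mathcal T_i^{(l)}=\mathcal T_i^*$ for every $i$ and every $l\ge l_0$.*

The hypothesis on $p_g$ covers the condition $p_g>c^{1/d}$ of [10] for every $c>0.75$. The next result explains why part 1 uses rule (2).

**Proposition 4.2.** *In the setting of Theorem 4.1, let $K^*\ge3$, $p_g=1$ and $\delta=0$. With probability $1-O(n^{-3})$, the rule based on (1), applied after at least $3l_0$ iterations, does not return $K^*$.*

## 5. Technical Proofs

Write

$$p=p_e,\qquad \Delta=np=n^{1/(d-\epsilon)},\qquad h=\lfloor d-\epsilon\rfloor,\qquad N=mn,\qquad L=\log^3n .$$

Then $\Delta^h\le n$, while $\Delta^{h+1}/n$ is a positive power of $n$. Also $p_g^h\ge3/4$ and $1-p_g<0.0915$. We take $n$ large. All error terms are uniform over vertices, sets and choices of the adversary.

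### 5.1. Preliminary Estimates

**Lemma 5.1.** *Fix $i\ne j$.*

*(a) Given $T,T'\in\mathcal S$, at most one mode admits a correct measurement with $f_{ij}(T)=T'$.*

*(b) Given $\mathcal A,\mathcal B\subseteq\mathcal S$ with $0<|\mathcal A|<m$, at most $m/2$ modes admit a correct measurement with $f_{ij}(\mathcal A)=\mathcal B$.*

*Proof.* A nonidentity element of $\Gamma$ has a nontrivial rotation part of order at most $m$. Hence distinct elements of $\Gamma$ are at angle at least $2\pi/m$. Let $f,f'$ come from correct measurements with modes $\gamma,\gamma'$. By (4),

$$f(T)=f'(U)\quad\Longrightarrow\quad \angle\big(\gamma'^{-1}\gamma,\ G_i^{-1}UT^{-1}G_i\big)<\pi/m .$$

So the pair $(T,U)$ determines $\gamma'^{-1}\gamma$, and $U=T$ forces $\gamma=\gamma'$. This proves (a).

For (b), let $H$ be the set of these modes and fix $T\in\mathcal A$. For $\gamma,\gamma'\in H$, the corresponding maps satisfy $f(T)=f'(U)$ for some $U\in\mathcal A$. Thus $|H^{-1}H|\le|\mathcal A|<m$. Choose $\sigma\in\Gamma\setminus H^{-1}H$. Then $H$ and $H\sigma$ are disjoint, so $|H|\le m/2$. ∎

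**Lemma 5.2.** *Let $(A,B)$ range over any fixed family of pairs of subsets, not both empty, of a set of size $O(n)$. Let each $Z(A,B)$ be a sum of independent random variables with values in $[0,b]$, where $b$ is constant. With probability $1-O(n^{-3})$, every pair satisfies*

$$|Z-\mathbb EZ|\le \mathbb EZ/\log n+L(|A|+|B|).$$

*Proof.* The variance of $Z$ is at most $b\,\mathbb EZ$, so Bernstein's inequality [3, Section 2.8] gives

$$\Pr[|Z-\mathbb EZ|\ge t]\le2\exp\Big(-\frac{t^2}{2b(\mathbb EZ+t)}\Big).$$

Put $s=|A|+|B|$ and $t=\mathbb EZ/\log n+Ls$. Since $\mathbb EZ+t\le2t\log n$, the bound is at most $2\exp(-s\log^2n/(4b))$. There are $(O(n))^s$ pairs of total size $s$. Sum over $s\ge1$. ∎

**Tokens and links.** To equalize the modes, independently *mark* each correct edge of mode $\gamma$ with probability $0.9/(m\theta_\gamma)$, together with its reverse. This is possible by (5). Each ordered pair is now a marked edge of any given mode with probability exactly

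$$q=0.9p/m=0.9\Delta/N .$$

A *token* is a pair $(i,T)$ with $T\in\mathcal S$. It is *true* if $T\in\mathcal T_i^*$ and *wrong* otherwise. Let $X^*$ be the set of all $N$ true tokens. A *configuration* is a set of tokens with at most $m$ at each vertex.

We say that $(i,T)$ is *linked* to $(j,T')$ if $(i,j)$ is a marked edge whose mode admits a correct measurement with $f_{ij}(T)=T'$. Let $\Lambda(A,B)$ count the links from $A$ to $B$. Links do not depend on the adversary.

Lemma 5.2 gives the following three facts, with probability $1-O(n^{-3})$.

**Degrees.** Every vertex has $(1+o(1))\Delta$ incident edges. Of these, $(p_g+o(1))\Delta$ are correct and $(0.9+o(1))\Delta$ are marked. Here the lemma is applied with $A=\{i\}$ and $B=\emptyset$.

**Mixing.** All configurations $A,B$ satisfy

$$\Lambda(A,B)\le(1+o(1))\,q|A||B|+O(L)(|A|+|B|),\tag{6}$$

and the matching lower bound holds when $A,B\subseteq X^*$.

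Indeed, unordered vertex pairs contribute independently, each at most $2m^2$. By Lemma 5.1(a), each possible link has probability at most $q$. By (3), the probability is exactly $q$ for true tokens at different vertices. Pairs at the same vertex change the mean by at most $qm|A|\le|A|$.

**Expansion.** For vertex sets $P\subseteq Q$ with $p|Q|\le2$, let $u(P,Q)$ count the vertices outside $Q$ that have an edge to $Q$ and whose edges to $Q$ are all correct edges to $P$. Then

$$u(P,Q)\ge(1-o(1))\,n\,e^{-p|Q|}\big(e^{pp_g|P|}-1\big)-2L|Q|.\tag{7}$$

Indeed, $u(P,Q)$ is binomial with $n-|Q|=(1-o(1))n$ trials and success probability

$$(1-p)^{|Q|}\Big[\Big(1+\frac{pp_g}{1-p}\Big)^{|P|}-1\Big].$$

Here $(1-p)^{|Q|}=(1-o(1))e^{-p|Q|}$ and $1+\frac{pp_g}{1-p}\ge\frac1{1-pp_g}\ge e^{pp_g}$.

### 5.2. Recovery of the Poses

We prove part 2 of Theorem 4.1 deterministically from these three facts. Let $K=m$, and let $X_l$ be the configuration formed by the lists at iteration $l$. Denote its true, wrong and missing tokens by

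$$C_l=X_l\cap X^*,\qquad W_l=X_l\setminus X^*,\qquad M_l=X^*\setminus X_l .$$

Since $|X_l|\le N$, we have $|W_l|\le|M_l|$.

**The vote inequality.** Let $\beta_l$ be the number of votes that $W_{l+1}$ receives along unmarked edges. Then

$$\Lambda(C_l,M_{l+1})\le\Lambda(W_l,W_{l+1})+\beta_l.\tag{8}$$

To see this, consider the new list at one vertex. If it is not full, the missing tokens received no votes. If it is full, it has as many wrong tokens as missing ones, and each wrong token received at least as many votes as each missing one. So $M_{l+1}$ receives at most as many votes in total as $W_{l+1}$.

By (3), the links from $C_l$ to $M_{l+1}$ give distinct votes for $M_{l+1}$. Also by (3), a vote for $W_{l+1}$ along a marked edge comes from a link out of $W_l$. This proves (8).

**Step 1: Growth.** We show that

$$|C_h|\ge0.41\,\Delta^h,\qquad |W_h|\le0.61\,|C_h|.\tag{9}$$

Let $Q_l$ be the set of vertices with a nonempty list, and let $P_l\subseteq Q_l$ consist of those holding only true tokens. The degree bound gives $|Q_l|\le|X_l|\le(1+o(1))\Delta^l$ for $l\le h$. By (3), $|P_l|\ge u(P_{l-1},Q_{l-1})$.

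Let $1\le l\le h$ and suppose that $|P_{l-1}|\ge(p_g^{l-1}-o(1))\Delta^{l-1}$, as is the case for $l=1$. With $x=\Delta^l/n\le1$, inequality (7) gives

$$|P_l|\ge n\,e^{-x}\big(e^{p_g^lx}-1\big)-o(\Delta^l)=\Delta^l\Big(\int_{1-p_g^l}^1e^{-xt}\,dt-o(1)\Big).$$

If $l<h$, then $x\le1/\Delta$. The integral is therefore $p_g^l-o(1)$, and the induction continues. If $l=h$, the integral is at least $\int_{1/4}^1e^{-t}dt>0.4109$. Since $|C_h|\ge|P_h|$, the first bound in (9) follows.

Every token of $X_h$ arises from a token of $X_{h-1}$ and an incident edge. There are at most $(1+o(1))\Delta^h$ such pairs. At least

$$|P_{h-1}|\,(p_g-o(1))\Delta\ge(3/4-o(1))\Delta^h$$

of them produce true tokens. Hence $|W_h|\le(1/4+o(1))\Delta^h$. The second bound follows because $0.61\cdot0.41>1/4$.

**Step 2: Saturation.** Put $\mu=|M_{h+1}|/N$. We bound $\beta_h$ by counting votes at their senders. A true token can vote for a wrong one only along an incorrect edge, so

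$$\beta_h\le0.092\,\Delta|C_h|+(0.1+o(1))\,\Delta|W_h|.$$

Apply (6) to both sides of (8), using $|W_{h+1}|\le\mu N$. The additive errors are $O(LN)$, which is $o(\Delta|C_h|)$ by (9). Dividing by $\Delta|C_h|$ and using (9) again gives

$$0.9\mu\le0.9\cdot0.61\,\mu+0.092+0.061+o(1).$$

Thus $0.351\mu\le0.153+o(1)$, and so $\mu\le0.44$.

**Step 3: Contraction.** Suppose that $|M_l|\le0.44N$. Then $q|W_l|\le q|M_l|\le0.396\Delta$. This time we count votes at their receivers. A token receives at most one vote along each edge, so

$$\beta_l\le(0.1+o(1))\,\Delta|M_{l+1}|.$$

Add $\Lambda(M_l,M_{l+1})$ to both sides of (8). The left side becomes $\Lambda(X^*,M_{l+1})$, and each true token receives exactly one link from $X^*$ along each marked edge. The degree bound and (6) now give

$$(0.9-o(1))\,\Delta|M_{l+1}|\le(2\cdot0.396+0.1+o(1))\,\Delta|M_{l+1}|+O(L)\big(|M_l|+|M_{l+1}|\big).$$

Since $2\cdot0.396+0.1=0.892<0.9$ and $L=o(\Delta)$, we conclude that

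$$|M_{l+1}|\le O(L/\Delta)\,|M_l|.$$

In particular, the hypothesis $|M_l|\le0.44N$ persists. Starting from Step 2, for all $l\ge2h+2=l_0$ we obtain

$$|M_l|\le N\cdot O(L/\Delta)^{h+1}<1 .$$

Hence $M_l=W_l=\emptyset$, which proves part 2. ∎

### 5.3. Recovery of K

**Proof of Theorem 4.1, part 1.** There are $(1+o(1))n\Delta$ ordered edges. For $K=m$, part 2 and (3) show that every correct edge passes the test in (2). These edges make up more than $3/4$ of $\mathcal E$.

Now fix a configuration $A$ whose lists $\mathcal A_i$ all have fewer than $m$ elements. Let $Z(A)$ count the marked edges $(i,j)$ whose mode admits a correct measurement with $f_{ij}(\mathcal A_i)=\mathcal A_j\ne\emptyset$. By Lemma 5.1(b),

$$\mathbb EZ(A)\le n^2q\,m/2=0.45\,n\Delta .$$

Unordered vertex pairs contribute independently, each at most 2. By Lemma 5.2, with probability $1-O(n^{-3})$ we have $Z(A)\le(0.45+o(1))n\Delta$ for all such $A$ at once. This includes the output of every run with $K<m$. Even if all unmarked edges pass the test, the passing fraction in such a run is at most $0.55+o(1)$. Therefore $\widehat K=m$. ∎

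**Proof of Proposition 4.2.** We work on the event of Theorem 4.1. We may assume $K_{\max}>m$, since otherwise the rule cannot return $m$. All edges are correct, so only true tokens ever appear. The runs with $K=m$ and $K=m+1$ therefore coincide, and both equal $X^*$ for $l\ge l_0$. In particular, every vertex is joined to vertex 1 by walks of every length at least $l_0$.

The run with $K=m-1$ agrees with these two until some vertex first receives $m$ distinct poses. This happens by iteration $l_0$, and that vertex then holds a full list of $m-1$ poses. By (3), every neighbor of a vertex with a full list has a full list at the next iteration. Any two vertices are joined by walks of every length at least $2l_0$, so all lists are full from iteration $3l_0$ on.

Since $m\ge3$, any two $(m-1)$-element subsets of $\mathcal T_j^*$ intersect. Thus (1) counts every edge for $K=m-1$, $m$ and $m+1$, and

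$$\frac{\mathrm{score}(m)}{\mathrm{score}(m-1)}=\frac{m-1}{m}<\frac{m}{m+1}=\frac{\mathrm{score}(m+1)}{\mathrm{score}(m)} .$$

So $K=m$ does not minimize the ratio. ∎

## 6. Conclusions

We have derived exact recovery for the iteration of [10] from a growth estimate and one vote inequality. Counting unmarked votes at their senders brings a majority of the true poses into the lists. Counting them at their receivers removes the remaining errors within $2d+2$ iterations in total. The published rule for the number of solutions fails even without outliers, and a test that compares whole lists recovers that number under the same conditions as the poses.

## References

[1] A. Amit and N. Linial. Random graph coverings I: General theory and graph connectivity. *Combinatorica*, 22(1):1–18, 2002.

[2] B. Bollobás. The diameter of random graphs. *Transactions of the American Mathematical Society*, 267(1):41–52, 1981.

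[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[4] Y. Chen and E. J. Candès. The projected power method: An efficient algorithm for joint alignment from pairwise differences. *Communications on Pure and Applied Mathematics*, 71(8):1648–1714, 2018.

[5] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27(2):251–275, 2005.

[6] V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.

[7] E. Mossel, J. Neeman, and O. Tamuz. Majority dynamics and aggregation of information in social networks. arXiv:1207.0893, 2012.

[8] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.

[9] Y. Sun and Q. Huang. Pose synchronization under multiple pair-wise relative poses. In *CVPR*, pages 13072–13081, 2023.

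[10] Y. Sun, J. Zhuo, A. Mohan, and Q. Huang. K-best transformation synchronization. In *ICCV*, pages 10252–10261, 2019.

[11] A. N. Zehmakan. Opinion forming in Erdős–Rényi random graph and expanders. In *ISAAC*, 2018. arXiv:1805.12172.
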